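# Sharp Double Robustness for A-Learning under Arbitrary Bipartite Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emission controls are installed at power plants, while their health effects are recorded in communities downwind. For this setting of bipartite network interference, Kim, Bargagli-Stoffi, Chen and Nethery proposed a doubly robust A-Learning estimator and stated that it is root-$n$ normal under regularity conditions. In this paper, we determine how much double robustness a given network allows. Both the baseline model and the propensity score model may be wrong. A reweighted A-Learning estimator attains the minimax rate, which we characterize for every network with bounded exposures and baseline misspecification of constant order. For a scalar effect we also find the exact constant of the unavoidable bias: it is the product of the two model errors divided by a nuclear norm of the network. We then prove asymptotic normality without restricting the ratio of the two sample sizes, and give one variance estimator that is consistent whichever model is right. The resulting cost-constrained policy has minimax regret.

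## 1 Introduction

A regulator with a limited budget has to decide which power plants receive scrubbers. The benefit of each installation must be learned from observational data, in which a plant affects many communities and a community is affected by many plants. This structure is called *bipartite network interference* (BNI).

Kim et al. (2024) developed A-Learning for this problem. Their method combines a working model for baseline health with a working model for the treatment probabilities, and is designed to be valid when either one is correct. With $n$ communities and $J$ plants, their main theorem states that the estimator is $\sqrt n$-normal when $J/n$ converges and certain matrices have nondegenerate limits.

To see why the network should matter, compare a plant whose emissions stay in one town with a plant whose emissions cover half the country. The second plant dominates the estimating equation. Yet it contributes a single treatment decision, whose effect can be imitated by one unmodelled regional difference in health. An error in its propensity score is also passed on to every community it reaches. The rate, the variance and the cost of misspecification must therefore all depend on the network. We identify that dependence.

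### 1.1 Related Work

A-Learning goes back to Robins (2004) and was adapted to networks by Su et al. (2019). Kim et al. (2026) build their fair policy learning method on the root-$n$ theorem of Kim et al. (2024).

The closest other results concern shift-share and recentered instruments. Adão et al. (2019) showed that standard errors computed over outcome units can be too small, and proposed standard errors computed over intervention units; see also Borusyak et al. (2022) and Borusyak and Hull (2023). These papers require a correct model for the mean treatment. Gao and Xu (2026) remove a fixed number of leading singular directions from an approximately low-rank network. They allow unknown treatment means that are aligned with those directions.

Borusyak and Hull (2025) reweight recentered instruments by an inverse residual covariance. For experiments, Borusyak et al. (2026) choose the instrument against the worst errors in a Schatten-norm ball. Our weighting follows this principle, and we claim no novelty for it when treatment probabilities are known. Clipping singular values also appears in Ćevid et al. (2020). Harshaw et al. (2023) and Kandiros et al. (2026) likewise study experiments with known designs.

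Without interference, the product of the two model errors is known to be an unavoidable bias (Balakrishnan et al., 2023; Jin et al., 2025), with refinements by Gu (2026) and Hu and Simchi-Levi (2026). We know of no published counterpart for a general network.

Our variance estimator has the inclusion–exclusion form of Cameron et al. (2011). The proofs use the optimality argument of Kiefer and Wolfowitz (1960), and the Hubbard–Stratonovich representation of an Ising model as a mixture of product laws, in the log-concave form used by Bauerschmidt and Bodineau (2019).

### 1.2 Contributions and Organization

Our subject is the observational problem, in which the propensity score is unknown and possibly misspecified.

1. Theorem 1 gives matching finite-sample upper and lower bounds when both models may be wrong. Theorem 2 gives the exact constant when the bias dominates.
2. Theorem 3 replaces the normality theorem of Kim et al. (2024) for the treatment effect parameter. It allows any ratio $J/n$, rates slower than $\sqrt n$, and errors in both models. It also repairs their covariance, which is incorrect in general under a misspecified baseline.
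3. Theorem 4 strengthens convergence of the regret to matching bounds under any budget.

Section 2 presents the method and the results. Section 3 works out three networks, including one on which the original estimator is inconsistent and ours is normal at the optimal rate. Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Methods

### 2.1 Setup and Objective

#### 2.1.1 Setup and Notation

We condition throughout on all covariates and on the interference map $H\in\mathbb R^{n\times J}$. The treatments are $A\in\{0,1\}^J$, and outcome unit $i$ has exposure $\bar A_i=J^{-1}\sum_jH_{ij}A_j$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm (the sum of the singular values).

**Modeling and Identification Assumptions**

**(O1)** *Linear exposure model.* $Y_i(\bar a)=b_i+\bar a\,x_i^\top\beta_0+\epsilon_i$. The features $x_i\in\mathbb R^d$ are known and the baselines $b_i$ are unknown. The $\epsilon_i$ are independent, with mean zero and variances $\sigma_i^2\le\sigma^2$, where $\sigma>0$.

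**(I1)** *Unconfounded treatments.* We observe $A$ and $Y_i=Y_i(\bar A_i)$. The $A_j$ are independent Bernoulli$(e_j)$ variables, independent of $\epsilon$.

Put $W(v)=\operatorname{diag}(x_i^\top v)H/J=\sum_lv_lW_l$, so that
$$Y=b+W(\beta_0)A+\epsilon .$$
Let $u=A-e$ and $\nu_j=e_j(1-e_j)$. In asymptotic statements, everything may vary along the sequence except $d$ and the constants $\eta,B$ introduced below.

#### 2.1.2 Objective

Let $\Pi\subseteq[0,1]^J$ be a compact set of policies, such as the budget set $\{\pi:\sum_jc_j\pi_j\le\bar c\}$. The average outcome under $\pi$ is $n^{-1}\mathbf 1^\top b+\beta_0^\top m(\pi)$, where $m(\pi)_l=n^{-1}\mathbf 1^\top W_l\pi$. Smaller outcomes are better, so we define
$$h(\beta)=\min_{\pi\in\Pi}\beta^\top m(\pi),\qquad \operatorname{Reg}(\pi;\beta)=\beta^\top m(\pi)-h(\beta).$$

### 2.2 Working Models

The baseline model is a subspace $\mathcal Z_0\subseteq\mathbb R^n$. The propensity model is a subspace $\mathcal V\subseteq\mathbb R^J$ containing $\mathbf 1$. Lemma 1 below reduces smooth nonlinear models, such as logistic regression, to this case.

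As in the shift-share literature, we add the modelled mean exposures to the baseline controls, giving $\mathcal Z=\mathcal Z_0+\sum_lW_l\mathcal V$. Let $M_0$, $M$ and $M_V$ be the orthogonal projections onto the complements of $\mathcal Z_0$, $\mathcal Z$ and $\mathcal V$. Define
$$r=M_0b,\qquad \delta=M_Ve,\qquad \hat u=M_VA,\qquad G(v)=MW(v)=\sum_lv_lG_l .$$
The baseline model is correct when $r=0$, and the propensity model is correct when $\delta=0$. Note that $\|Mb\|\le\|r\|$ and that $G(v)$ vanishes on $\mathcal V$. We assume that $G_1,\dots,G_d$ are linearly independent.

### 2.3 Reweighted A-Learning

#### Estimation

Choose $R>0$ and $S\ge0$, the baseline and propensity errors to be guarded against, and put $T=R(1+S)$. For an $n\times n$ matrix $\Sigma\succeq0$, let
$$C=(\Sigma+\sigma^2I)^{-1},\qquad P=C+\frac{I}{R^2+\sigma^2},\qquad \mathcal I_{lk}=\operatorname{tr}(G_l^\top PG_k).$$
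From now on, $\Sigma$ is a minimizer of $\log\det\mathcal I$ subject to $\operatorname{tr}\Sigma\le T^2$. It exists by compactness and does not depend on $(A,Y)$.

With $K(v)=MPG(v)$, define $U(\beta)\in\mathbb R^d$ by
$$v^\top U(\beta)=\{Y-W(\beta)A\}^\top K(v)\hat u ,$$
and let $\hat\beta$ solve $U(\hat\beta)=0$. This is a generalized least squares equation, so a solution exists, and
$$Q(\hat\beta-\beta_0)=U(\beta_0),\qquad Q_{lk}=A^\top G_l^\top PG_kA .$$

The results involve the norm $\|v\|_{\mathcal I}=(v^\top\mathcal Iv)^{1/2}$ and three computable quantities:
$$\rho=\lambda_{\min}(\mathcal I)^{-1/2},\qquad \kappa=\sup_{v\ne0}\frac{\|P^{1/2}G(v)\|^2}{\|v\|_{\mathcal I}^2},\qquad \kappa'=\sup_{v\ne0}\frac{\|K(v)\|}{\|K(v)\|_F}.$$
Here $\rho$ will be the rate of convergence. The other two are small when no single direction of the network dominates after reweighting.

Write $\mathcal I=\sum_j\mathcal I^{(j)}$, where $\mathcal I^{(j)}_{lk}=(G_l^\top PG_k)_{jj}$ is the contribution of intervention unit $j$.

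**(I2)** *Positivity.* $\sum_j\nu_j\mathcal I^{(j)}\succeq\eta\,\mathcal I$ for a constant $\eta\in(0,1/8]$.

**(R1)** *Bounded exposures.* $\|x_i\|\sum_j|H_{ij}|/J\le B$ for all $i$.

Assumption (I2) follows from *strict overlap*, meaning $\min_j\nu_j\ge\eta$. Let $\mathcal P$ be the set of laws that satisfy (O1), (I1), (I2) and
$$\|Mb\|\le R,\qquad \|Mb\|\,\|\delta\|\le RS .$$
This set allows a correct baseline with any propensity error, a correct propensity with baseline error $R$, and simultaneous errors $R$ and $S$. A baseline error of constant order per unit corresponds to $R\asymp\sqrt n$.

**Theorem 1 (Optimal Double Robustness).** *The following hold for every $H$, $n$, $J$, $R$, $S$ and $\sigma$.*

*(a) For every law in $\mathcal P$ and every $t>0$,*
$$\mathbb P\big(\|\hat\beta-\beta_0\|_{\mathcal I}>t\big)\le\frac{16d}{\eta^2t^2}+\frac{8d^2\kappa}{\eta}.\tag{1}$$

*(b) Let $\alpha\in(0,1/2)$ and $c=\alpha^2/(100\sqrt d)$. Take any $\beta^\circ$ and any $v$ with $\|v\|_{\mathcal I}\le c$. There are two mixtures of laws in $\mathcal P$ with $\|\delta\|\le S$, one with $\beta_0=\beta^\circ+v$ and one with $\beta_0=\beta^\circ-v$, that both lie within total variation distance $\alpha$ of a common law. Consequently, for every estimator $\tilde\beta$ and every seminorm $|\cdot|$,*
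$$\sup_{\mathcal P}\mathbb P\big(|\tilde\beta-\beta_0|\ge|v|\big)\ge\tfrac12-\alpha .$$
*The mixtures can be made to satisfy strict overlap if $S<1$ or if $\|G(v)\|_F\le cR/\sqrt{\log 3J}$.*

*(c) Under (R1), $\max(\kappa,\kappa')\le2B\rho\sqrt{dn}/R$. Hence, when $R\asymp\sqrt n$, a uniformly consistent estimator on $\mathcal P$ exists if and only if $\rho\to0$. In that case the minimax rate is $\rho$, and $\hat\beta$ attains it.*

Because (b) covers seminorms, the optimality extends to each linear contrast of $\beta_0$, including the total effect of treating any one plant. The term in $\kappa$ cannot be dropped from (1). For example, if $J=2$ and $e_j=1/2$, then $G(v)A=0$ with probability $1/2$, however large $\mathcal I$ is.

*Remark 1 (Scalar effects).* Let $d=1$, and let $G=G_1=\sum_ks_ky_kz_k^\top$ be a singular value decomposition. Jensen's inequality gives $y_k^\top Cy_k\ge(y_k^\top\Sigma y_k+\sigma^2)^{-1}$, so we may take $\Sigma$ diagonal in the $y_k$. The Lagrange conditions then give
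$$K(1)=\sum_k\Big\{\frac{\min(s_k,\tau)}{\sigma^2}+\frac{s_k}{R^2+\sigma^2}\Big\}y_kz_k^\top,\qquad\text{where }\sum_k(s_k/\tau-1)_+=\frac{T^2}{\sigma^2}.\tag{2}$$
The minimized value of $\operatorname{tr}(G^\top CG)$ is at least $\|G\|_*^2/(T^2+n\sigma^2)$, by Cauchy–Schwarz. It is at most $\|G\|_*^2/T^2$, by the choice $\Sigma\propto(GG^\top)^{1/2}$. Thus, if $T^2\ge n\sigma^2$ and $R\ge\sigma$,
$$\rho\asymp\min\Big\{\frac{R+RS}{\|G\|_*},\ \frac{R}{\|G\|_F}\Big\}.\tag{3}$$

Without interference and with working models of bounded dimension, $\|G\|_*\sim n$. The term $RS/\|G\|_*$ is then the familiar product of root mean squared errors. When this term dominates, we can find its exact constant. As is usual in that literature, we fix a pilot propensity score $e^0$ and let the truth range over a ball around it.

**Theorem 2 (Exact Cost of Misspecification).** *Let $d=1$, and let $e^0\in\mathcal V$ be known, with $V_0=\operatorname{diag}\{e_j^0(1-e_j^0)\}\succeq\eta I$. Put $N_*=\|GV_0\|_*$. Let $\mathcal P^0$ be the set of laws satisfying (O1), (I1), $\|Mb\|\le R$ and $\|e-e^0\|\le S$. Suppose that*
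$$S\to\infty,\qquad S^2\|GV_0\|=o(N_*),\qquad \sigma\sqrt{\operatorname{rank}G}=o(RS).$$
*Then there is an estimator $\check\beta$ such that, for every $\varsigma\in(0,1)$ and every estimator $\tilde\beta$,*
$$\sup_{\mathcal P^0}\mathbb P\Big(|\check\beta-\beta_0|>(1+\varsigma)\frac{RS}{N_*}\Big)\to0,\qquad \liminf\,\sup_{\mathcal P^0}\mathbb P\Big(|\tilde\beta-\beta_0|\ge(1-\varsigma)\frac{RS}{N_*}\Big)\ge\frac12 .$$

#### Inference

Let $\Omega=\operatorname{Var}U(\beta_0)$ and $\hat\epsilon=M_0\{Y-W(\beta)A\}$. Writing $K=K(v)$, define the symmetric matrix $\hat\Omega(\beta)$ by
$$v^\top\hat\Omega(\beta)v=\sum_i\hat\epsilon_i^2(K\hat u)_i^2+\sum_j\hat u_j^2(K^\top\hat\epsilon)_j^2-\sum_{i,j}K_{ij}^2\hat\epsilon_i^2\hat u_j^2 .\tag{4}$$
The first sum estimates the variance when the baseline model is correct. The second does so when the propensity model is correct. In either case, the third sum asymptotically cancels the one that is not needed.

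**Inference Assumptions**

**(R2)** *Moments and leverage.* $|b_i|\le B$, $\mathbb E\epsilon_i^4\le B$, $\sigma_i^2\ge\eta$ and $\nu_j\ge\eta$. The diagonal entries of $I-M_0$ are at most $B/n$, and those of $I-M_V$ are at most $B/J$.

**(R3)** *No dominant unit.* $\sup_{v\ne0}\{\|K(v)^\top r\|_\infty+\|K(v)\delta\|_\infty\}/(v^\top\Omega v)^{1/2}\to0$.

**(R4)** *Double robustness.* $\min\{\|r\|,\ \|\delta\|,\ \kappa'\|r\|\|\delta\|\}\to0$.

Assumption (R4) holds if either model is correct. If $J\asymp n$ and $\kappa'\asymp n^{-1/2}$, its third alternative is the usual condition that the product of root mean squared errors be $o(n^{-1/2})$.

Assumption (R3) is vacuous if both models are correct. Under (R2), the entries of $r$ and $\delta$ are bounded, so (R3) also holds whenever the absolute row and column sums of $K(v)$ are uniformly $o(\|K(v)\|_F)$. This can be checked before outcomes are seen.

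**Theorem 3 (Doubly Robust Asymptotic Normality).** *Assume (O1), (I1) and (R2)–(R4).*

*(a) If $\kappa'\to0$, then $\Omega^{-1/2}\hat\Omega(\beta_0)\Omega^{-1/2}\xrightarrow{p}I_d$ and*
$$\hat\Omega(\beta_0)^{-1/2}\,Q(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_d).$$
*Thus $\{\beta:U(\beta)^\top\hat\Omega(\beta)^{-1}U(\beta)\le\chi^2_{d,1-\alpha}\}$ has coverage tending to $1-\alpha$.*

*(b) Suppose that (R1) holds, $R\asymp\sqrt n$, the laws belong to $\mathcal P$, and $\rho\to0$. Then the conclusions of (a) hold. If $d=1$ or $\rho=o(n^{-1/4})$, they also hold with $\hat\Omega(\hat\beta)$ in place of $\hat\Omega(\beta_0)$.*

The condition $\rho\to0$ is necessary for any uniformly consistent estimator, by Theorem 1. Appendix A.5 shows that the part of (R3) involving $r$ is necessary for normality of $\Omega^{-1/2}U(\beta_0)$.

The confidence set in (a) is also valid for effects that are nonlinear in $\beta$. Replace $W(\beta)A$ in $U$ and $\hat\epsilon$ by the vector of nonlinear effects and keep $K$ fixed. The proof uses only that $Y$ minus this vector equals $b+\epsilon$ at $\beta_0$.

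For nonlinear propensity models, we combine Le Cam's discretization with the randomized rounding of Impagliazzo et al. (2022).

**Lemma 1 (Smooth Propensity Models).** *Let $e(\gamma)$, $\gamma\in\mathbb R^q$ with $q$ fixed, have coordinates with uniformly bounded second derivatives. Suppose that $\hat\gamma-\gamma^*=O_p(J^{-1/2})$ for a nonrandom $\gamma^*$. Round $\hat\gamma$ and $\gamma^*$ to their nearest points $\tilde\gamma$ and $\gamma^\circ$ on a cubic lattice of mesh $J^{-1/3}$ with an independent uniform shift. Let $\mathcal V(\gamma)$ be spanned by $\mathbf 1$, $e(\gamma)$ and its partial derivatives. Then*
$$\mathbb P(\tilde\gamma=\gamma^\circ)\to1,\qquad \operatorname{dist}\{e,\mathcal V(\gamma^\circ)\}\le\|e-e(\gamma^*)\|+O(J^{-1/6}).$$

The analyst can therefore use $\mathcal V(\tilde\gamma)$. The guarantees for $\hat\beta$ carry over whenever their conditions hold for $\mathcal V(\gamma^\circ)$ uniformly in the shift, and a correct propensity model gives (R4). The same device linearizes a smooth baseline model that has a root-$n$ pilot estimator.

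### 2.4 Estimating the Optimal Policy

Let $\hat\pi$ minimize $\hat\beta^\top m(\pi)$ over $\Pi$. For a budget set, this is the fractional knapsack rule of Kim et al. (2024) with the new estimate plugged in.

### 2.5 Regret Bound Analysis

The difficulty of choosing a policy near $\beta$ is measured by
$$\omega(\beta,t)=\max_{\|v\|_{\mathcal I}\le t}\{2h(\beta)-h(\beta+v)-h(\beta-v)\}.$$
Also let $\mathcal D=\max_{\pi,\pi'\in\Pi}\|\mathcal I^{-1/2}\{m(\pi)-m(\pi')\}\|$. Under (R1), $\mathcal D\le2B\rho$.

**Theorem 4 (Minimax Regret).** *For every law in $\mathcal P$, the probability that $\operatorname{Reg}(\hat\pi;\beta_0)>\omega(\beta_0,2t)$ is at most the right side of (1). Conversely, with $\alpha$ and $c$ as in Theorem 1, every $\beta^\circ$ and every rule $\tilde\pi$ with values in $\Pi$ satisfy*
$$\sup_{\mathcal P:\ \|\beta_0-\beta^\circ\|_{\mathcal I}\le c}\mathbb P\big\{\operatorname{Reg}(\tilde\pi;\beta_0)\ge\tfrac12\omega(\beta^\circ,c)\big\}\ge\tfrac12-\alpha .$$
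*Moreover, $\sup_\beta\omega(\beta,t)=t\mathcal D$. So when $\kappa\to0$, the minimax regret has order $\mathcal D$ in probability, and $\hat\pi$ attains it.*

No spatial mixing assumption is needed.

## 3 Analytical Examples

In this section $d=1$, $x_i=1$, $\sigma=1$ and $R=\sqrt n$, and both working models contain only an intercept. In the last two examples the rows of $W=H/J$ sum to one. The estimator of Kim et al. (2024), with their default weights, is then $\hat\beta_{\rm old}=(GA)^\top Y/\|GA\|^2$. We evaluate it under standard normal errors.

**Diffuse exposure.** If the entries of $H$ are uniformly bounded, then $\mathcal I\le2\|W\|_F^2=O(n/J)$. When $J/n$ has a positive limit, Theorem 1 with $S=0$ rules out uniformly consistent doubly robust estimation. This is why (R1) bounds the exposures and allows large entries of $H$.

**Clustered exposure.** Let each plant affect its own $k$ communities with $W_{ij}=1$, so that $n=kJ$ with $k$ fixed. Let $e_j=1/2$, and let $b_i=1$ in half of the clusters and $b_i=-1$ in the rest. Both estimators equal the difference between the means of treated and untreated clusters, so
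$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N\{0,4(k+1)\}.$$

The covariance of Kim et al. (2024) sums squared scores over communities. Here the relevant row of their inverse Jacobian is $(0,-4)$, the mean squared score tends to $1/2$, and their propensity correction vanishes. Their variance is therefore $8$ for every $k$, which is too small by the factor $(k+1)/2$. This is the effect described by Adão et al. (2019). Theorem 3 gives the correct variance.

**Nested regional exposure.** Let $n=J$ be a power of two, and let $D_\ell$ average within each of $2^\ell$ equal, nested regions. For fixed $0<p<1/2$, set
$$W=\sum_{\ell=0}^{\log_2n}w_\ell D_\ell,\qquad w_\ell\propto2^{-p\ell},\qquad \sum_\ell w_\ell=1 .$$
Every plant affects every community, and nearby communities more strongly. We have $G=\sum_{\ell\ge1}s_\ell(D_\ell-D_{\ell-1})$, where $s_\ell\asymp2^{-p\ell}$ is decreasing and has multiplicity $2^{\ell-1}$. Hence $\|G\|_*\asymp n^{1-p}$ and $\|G\|_F^2\asymp n^{1-2p}$. By (3),
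$$\rho\asymp(1+S)\,n^{p-1/2}\qquad(S\le\sqrt n).$$
Uniform consistency is thus possible exactly when the root mean squared propensity error $S/\sqrt J$ is $o(n^{-p})$. Without interference, $o(1)$ would suffice.

Now let $e_j=1/2$, and let $b=\pm1$ on the two largest regions. Then $b^\top GA=s_1b^\top u$ has exact order $\sqrt n$, while $\epsilon^\top GA=o_p(\sqrt n)$ and $\|GA\|^2/\|G\|_F^2\xrightarrow{p}1/4$. So the error of $\hat\beta_{\rm old}$ has exact order $n^{2p-1/2}$. It is inconsistent for $p\ge1/4$, although its propensity model is correct. Removing a fixed number of leading singular directions does not help, since $b$ can be moved to a finer fixed level.

In contrast, $\hat\beta$ with $S=0$ has rate $n^{p-1/2}$ for every $p<1/2$. By (2), $K(1)$ is a combination of the $D_\ell-D_{\ell-1}$ with decreasing positive coefficients. Summation by parts bounds its absolute row and column sums by $2\|K(1)\|=2\kappa'\|K(1)\|_F$, so (R3) holds. Theorem 3 therefore applies to every sequence of laws in $\mathcal P$ that satisfies (R2).

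## 4 Discussion

The matrix $\mathcal I$ determines how much misspecification a network can tolerate and how well a policy can be learned on it. It can be computed before any health outcomes are examined.

The results have several limitations. Optimality is proved for effects that are linear in a fixed number of parameters, with independent treatments and errors. It requires bounds $R$, $S$ and $\sigma$, although Theorem 3(a) does not require these bounds to be correct. We make no inference on baseline coefficients, which do not enter the policy.

If strict overlap replaces (I2) and $S\ge1$, our lower bound may lose a factor $\sqrt{\log J}$. Under (R1) with $R\asymp\sqrt n$, nothing is lost once $\rho=O(1/\sqrt{\log J})$. When (R3) fails, we offer only the conservative confidence ellipsoid implied by (1). Finally, the study is theoretical, and the method has not been evaluated on data.

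## Appendix A: Proofs

Two helper lemmas are stated and proved in Section A.8.

### A.1 Proof of Theorem 1(a)

A linear change of the parameter adds a constant to $\log\det\mathcal I$ and leaves the claim unchanged. We may therefore assume that $\mathcal I=I_d$.

**Optimality of the weights.** For every feasible $\Sigma'$, the derivative of $\log\det\mathcal I$ in the direction $\Sigma'-\Sigma$ is nonnegative. Since $C\Sigma C\preceq P$, this gives
$$\sum_l\operatorname{tr}(G_l^\top C\Sigma'CG_l)\le\sum_l\operatorname{tr}(G_l^\top C\Sigma CG_l)\le d .$$
Taking $\Sigma'=T^2yy^\top/\|y\|^2$, we obtain
$$\sum_l\|G_l^\top Cy\|^2\le d\|y\|^2/T^2\qquad\text{for all }y\in\mathbb R^n.\tag{5}$$

**The matrix $Q$.** Let $\bar Q=\mathbb EQ$. By (I2), $\bar Q\succeq\sum_j\nu_j\mathcal I^{(j)}\succeq\eta I$. Lemma 2 with $F=P^{1/2}G(v)$ gives
$$\operatorname{Var}(v^\top Qv)\le(2\kappa/\eta)(v^\top\bar Qv)^2 .$$
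By polarization, each entry of $\bar Q^{-1/2}Q\bar Q^{-1/2}$ has variance at most $2\kappa/\eta$. Markov's inequality for the squared Frobenius distance to $I$ shows that the event $E=\{Q\succeq\eta I/2\}$ fails with probability at most $8d^2\kappa/\eta$.

**The estimating function.** Let $X$ have columns $G_lA=G_l(u+\delta)$, so that $Q=X^\top PX$. Then $U(\beta_0)=U_1+U_2+U_3$, where
$$U_1=X^\top CMb,\qquad U_2=\frac{X^\top Mb}{R^2+\sigma^2},\qquad U_3=X^\top PM\epsilon .$$
By (5) and the definition of $\mathcal P$,
$$\mathbb E\|U_1\|^2\le(\tfrac14+\|\delta\|^2)\|Mb\|^2d/T^2\le d .$$
Since $Q\succeq X^\top X/(R^2+\sigma^2)$, we have $\|Q^{-1/2}U_2\|\le1$ on $E$. Since $\|P\|\le2/\sigma^2$, we have $\mathbb E(U_3U_3^\top\mid A)\preceq2Q$.

The $L^2$ norm of $\|Q^{-1}U(\beta_0)\|\mathbf 1_E$ is therefore at most
$$\frac{2\sqrt d}{\eta}+\sqrt{\frac2\eta}\,(1+\sqrt{2d})\le\frac{4\sqrt d}{\eta}.$$
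Markov's inequality gives (1). ∎

### A.2 Proof of Theorem 1(b)

The idea is to perturb the baseline and the propensity score with the same latent vector, so that confounding cancels most of the change in the treatment effect. Noise hides the remainder. Put $a=\alpha^2/100$, so that $c=a/\sqrt d$, and write $G=G(v)$.

**Splitting the network.** We claim that $G=G'+G''$, where
$$\|G'\|_*\le cT,\qquad \|G'\|_F\le\min(\|G\|_F,\sqrt2cR),\qquad \|G''\|_F\le\sqrt2c\sigma .$$
From $\|v\|_{\mathcal I}\le c$, we have $\operatorname{tr}(G^\top CG)\le c^2$ and $\|G\|_F^2\le c^2(R^2+\sigma^2)$. If $R\le\sigma$, take $G'=0$. Otherwise take $G'=\Sigma CG$ and $G''=\sigma^2CG$. The claim then follows from $\|G'\|_*\le\|\Sigma^{1/2}\|_F\|\Sigma^{1/2}CG\|_F$, $\|\Sigma C\|\le1$ and $\sigma^2C^2\preceq C$.

Let $G'=\sum_k\mu_ky_kz_k^\top$ be a singular value decomposition with $\mu_k>0$. Set
$$\theta=a/d,\qquad \theta_k=\min\{\theta,\ a(1+S)^2\mu_k/\|G'\|_*\}.$$
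Let $F$ have columns $\theta_k^{1/2}z_k$, and let $L$ have columns $\mu_k\theta_k^{-1/2}y_k$. If $G'=0$, set both to zero. Then $LF^\top=G'$, $\|F\|^2\le\theta$, $\|F\|_F^2\le a(1+S)^2$, and
$$\|L\|_F^2\le\frac{\|G'\|_F^2}{\theta}+\frac{\|G'\|_*^2}{a(1+S)^2}\le3aR^2 .\tag{6}$$

**The mixtures when $S\ge1$.** Draw $(w,e,A)$ as in Lemma 3 with $e^0=\mathbf 1/2$, and put $u^0=A-e^0$ and $\xi=Fw$. Take $\epsilon\sim N(0,\sigma^2I)$ and $g'\sim N(0,I_n)$ independently. For a large $\lambda$, set
$$\beta_0=\beta^\circ\pm v,\qquad b=\mp Lw+\lambda(I-M)g' .$$
Given $(w,g')$, this law satisfies (O1) and (I1).

Lemma 3 gives $w=F^\top u^0+g$, with $g$ standard normal and independent of $A$. Also $GA=Gu^0$, because $\mathbf 1\in\mathcal V$. The terms in $G'u^0$ therefore cancel, leaving
$$Y-W(\beta^\circ)A=\pm\{G''u^0+(I-M)W(v)A\}+\{\mp Lg+\lambda(I-M)g'+\epsilon\}.\tag{7}$$
The second bracket is independent of $A$ and has the same centered Gaussian law under both signs. Let $\mathbb Q$ be the law of $(A,Y)$ obtained by deleting the first bracket.

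We use the Brascamp–Lieb inequality (Brascamp and Lieb, 1976): if $w$ has density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq\ell I$ and $\ell>0$, then $\operatorname{Var}f(w)\le\ell^{-1}\mathbb E\|\nabla f(w)\|^2$. Here $\Psi$ is even and we may take $\ell=3/4$. With the law of total variance, this gives
$$\mathbb Eww^\top\preceq\tfrac43I,\qquad \mathbb Eu^0u^{0\top}\preceq(\tfrac14+\tfrac43\cdot\tfrac1{16})I=\tfrac13I .$$

The first bracket in (7) can be produced by shifting $\epsilon$ and $g'$. So, for large $\lambda$, the Kullback–Leibler divergence of either mixture from $\mathbb Q$ is at most
$$\frac{\mathbb E\|G''u^0\|^2}{2\sigma^2}+\frac{\mathbb E\|W(v)A\|^2}{2\lambda^2}\le\frac{c^2}{3}+\frac a4\le\frac a2 .$$

**Membership in $\mathcal P$.** We have $|e_j-1/2|\le|\xi_j|/4$, and hence $\nu_j\ge1/4-\xi_j^2/16$. Markov's inequality gives three bounds.

- By (6), $\mathbb P(\|Mb\|>R)\le4a$.
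- Since $\mathbb E\|\delta\|^2\le\|F\|_F^2/12\le aS^2/3$, we have $\mathbb P(\|\delta\|>S)\le a$.
- Assumption (I2) holds if $\sum_j\xi_j^2\operatorname{tr}(\mathcal I^{-1}\mathcal I^{(j)})\le2$. This sum has mean at most $4\theta d/3$, so (I2) fails with probability at most $a$.

Conditioning the prior on the three good events changes each mixture by at most $6a$ in total variation.

**The mixtures when $S<1$.** Take $e=\mathbf 1/2$ and $b=Lg+\lambda(I-M)g'$, with $g$ standard normal and independent of $A$. The first bracket of (7) now also contains $LF^\top u^0$. This term can be produced by shifting $g$, which adds $\|F\|_F^2/8\le a/2$ to the divergence. Only the constraint on $\|Mb\|$ can fail, and it does so with probability at most $3a$.

In both cases, Pinsker's inequality places the conditioned mixtures within $6a+\sqrt{a/2}\le\alpha$ of $\mathbb Q$. The two events $\{|\tilde\beta-(\beta^\circ\pm v)|\ge|v|\}$ cover the sample space. One of them has $\mathbb Q$-probability at least $1/2$, which proves the bound for estimators.

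**Strict overlap.** This already holds when $S<1$. If $\|G\|_F\le cR/\sqrt{\log3J}$, take $\theta=a/\log3J$ instead; (6) remains true. Exponential tilting does not change $\nabla^2\Psi$, so the log moment generating function of $\xi_j$ has second derivative at most $4\theta/3$. Chernoff's bound gives
$$\mathbb P(\max_j\xi_j^2>2)\le2Je^{-3/(4\theta)}\le a .$$
Outside this event, $\min_j\nu_j\ge1/8$. This replaces the third bound above. ∎

### A.3 Proof of Theorem 1(c)

By (5), $\|CG(v)\|\le\sqrt d\,\|v\|_{\mathcal I}/T$. Since $\|G(v)\|_F^2\le(R^2+\sigma^2)\|v\|_{\mathcal I}^2$, it follows that
$$\|K(v)\|\le\|PG(v)\|\le2\sqrt d\,\|v\|_{\mathcal I}/R .$$
By (R1), $\|G(v)\|_F\le B\sqrt n\,\rho\|v\|_{\mathcal I}$. The bounds on $\kappa$ and $\kappa'$ now follow from
$$\|P^{1/2}G(v)\|^2\le\|G(v)\|_F\|PG(v)\|,\qquad \|v\|_{\mathcal I}^2=\operatorname{tr}\{K(v)^\top G(v)\}\le\|K(v)\|_F\|G(v)\|_F .$$

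If $R\asymp\sqrt n$ and $\rho\to0$, part (a) gives $\|\hat\beta-\beta_0\|=O_p(\rho)$ uniformly. Conversely, part (b) applies with an eigenvector $v$ of $\mathcal I$ that has Euclidean length $c\rho$. ∎

### A.4 Proof of Theorem 2

Write $GV_0=\sum_k\mu_ky_kz_k^\top$, with positive singular values in decreasing order. Put $u^0=A-e^0$, so that $GA=Gu^0$.

**Upper bound.** Let $O=\sum_ky_kz_k^\top$ and $\Gamma=O^\top G$. Define $\check\beta=Y^\top Ou^0/(u^{0\top}\Gamma u^0)$, with value zero if the denominator vanishes. Since $MO=O$,
$$\check\beta-\beta_0=\frac{(Mb+\epsilon)^\top Ou^0}{u^{0\top}\Gamma u^0}.$$
Write $u^0=u+(e-e^0)$. The absolute value of the numerator is at most
$$RS+O_p\{R+\sigma(\operatorname{rank}G+S^2)^{1/2}\}=RS\{1+o_p(1)\},$$
because $S^2=o(N_*/\mu_1)=o(\operatorname{rank}G)$.

For the denominator, $\operatorname{tr}(\Gamma V_0)=N_*$, $\|\Gamma\|\le\mu_1/\eta$ and $\|\Gamma\|_F^2\le\mu_1N_*/\eta^2$. Since $|\nu_j-(V_0)_{jj}|\le|e_j-e_j^0|$, the form $u^\top\Gamma u$ has mean $N_*+O(S\|\Gamma\|_F)$. Its standard deviation is $O(\|\Gamma\|_F)$. The terms involving $e-e^0$ are $O_p(S^2\|\Gamma\|)$. The denominator is therefore $N_*\{1+o_p(1)\}$. All these bounds are uniform over $\mathcal P^0$.

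**Lower bound.** Put $S'=(1-\varsigma/2)S$ and $t=(1-\varsigma)RS/N_*$. Let $F$ and $L$ have columns
$$S'(\mu_k/N_*)^{1/2}V_0^{-1}z_k\qquad\text{and}\qquad(N_*\mu_k)^{1/2}y_k/S' .$$
Then $LF^\top=G$, $\|F\|_F\le S/\eta$, and $\theta:=\|F\|^2\le S^2\mu_1/(\eta^2N_*)\to0$.

Draw $(w,e,A)$ as in Lemma 3, with $\epsilon$ and $g'$ as in Section A.2. Set $\beta_0=\pm t$ and $b=\mp tLw+\lambda(I-M)g'$. The cancellation in (7) now leaves no $G''$ term. The two mixtures are therefore arbitrarily close in total variation for large $\lambda$. It remains to show that the drawn law lies in $\mathcal P^0$ with probability tending to one.

Let $q(w)=\sum_k\mu_kw_k^2/N_*$. Then
$$\|V_0Fw\|^2=S'^2q(w),\qquad \|tLw\|^2=\Big(\frac{1-\varsigma}{1-\varsigma/2}\Big)^2R^2q(w).\tag{8}$$
Conditioning on $w$ gives the first inequality below, and $w=g+F^\top u^0$ gives the second:
$$\mathbb E\|F^\top u^0\|^2\le\tfrac14\|F\|_F^2+\tfrac{\theta}{16}\mathbb E\|Fw\|^2,\qquad \mathbb E\|Fw\|^2\le\|F\|_F^2+\theta\,\mathbb E\|F^\top u^0\|^2 .$$
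Thus $\|F^\top u^0\|=O_p(S)$, and $q(F^\top u^0)=O_p(S^2\mu_1/N_*)=o_p(1)$. Also $q(g)$ has mean one and variance at most $2\mu_1/N_*$. Since $q^{1/2}$ is a norm, $q(w)\xrightarrow{p}1$.

Finally, with $\psi_j$ as in Lemma 3, the function $x\mapsto\psi_j'(x)-(V_0)_{jj}x$ is $1$-Lipschitz and is bounded in absolute value by $x^2$. Since $\mathbb E\sum_j(Fg)_j^4\le3\theta\|F\|_F^2$,
$$\|e-e^0-V_0Fw\|\le\Big\{\sum_j(Fg)_j^4\Big\}^{1/2}+\|FF^\top u^0\|=O_p(\sqrt\theta\,S).$$
By (8), both $\|e-e^0\|\le S$ and $\|Mb\|\le R$ hold with probability tending to one. The two-event argument of Section A.2 completes the proof. ∎

### A.5 Proof of Theorem 3

Take any sequence $v$ with $v^\top\Omega v=1$. Write $K=K(v)$, $\tilde\epsilon=r+\epsilon$ and $\tilde u=\delta+u$. Since $K$ vanishes on $\mathcal V$ and $K^\top$ vanishes on $\mathcal Z_0$,
$$v^\top U(\beta_0)=\tilde\epsilon^\top K\tilde u=r^\top K\delta+r^\top Ku+\epsilon^\top K\tilde u .$$
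Its variance is
$$1=\sum_j\nu_j(K^\top r)_j^2+\sum_i\sigma_i^2(K\delta)_i^2+\sum_{i,j}K_{ij}^2\sigma_i^2\nu_j .$$
So $\|K^\top r\|$, $\|K\delta\|$ and $\|K\|_F$ are bounded, and $\|K\|=O(\kappa')$. The condition $\kappa'\to0$ also forces $n,J\to\infty$.

By (R2),
$$\|(I-M_0)y\|_\infty\le\sqrt{B/n}\,\|(I-M_0)y\|\le\sqrt B\,\|y\|_\infty ,\tag{9}$$
and the same holds for $M_V$ with $J$ in place of $n$. Thus $r$, $\delta$ and $\hat u$ have bounded entries. Let $\zeta$ denote the minimum in (R4). The bounds above give $r^\top K\delta=O(\zeta)=o(1)$.

**Normality.** Put $z=K\tilde u$. Lemma 2 and (R3) give $\mathbb E\sum_iz_i^4\to0$ and $\operatorname{Var}(\sum_i\sigma_i^2z_i^2)\to0$. Since $\|z\|=O_p(1)$, we also have $\sum_i|z_i|^3\xrightarrow{p}0$.

Given $A$, a Taylor expansion of each factor shows that the characteristic function of $\epsilon^\top z$ at a fixed $s$ equals
$$\exp\Big(-\frac{s^2}2\sum_i\sigma_i^2z_i^2\Big)+O\Big(\sum_i|z_i|^3\Big)=\exp\Big\{-\frac{s^2}2\operatorname{Var}(\epsilon^\top z)\Big\}+o_p(1).$$
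The same expansion applies to $r^\top Ku$, because $\sum_j|(K^\top r)_j|^3\to0$ by (R3). The two variances sum to one. Bounded convergence gives $v^\top U(\beta_0)\xrightarrow{d}N(0,1)$, and the Cramér–Wold device gives $\Omega^{-1/2}U(\beta_0)\xrightarrow{d}N(0,I_d)$.

**Variance estimation.** Let $Z_1,Z_2,Z_3$ be the three sums in (4), with $(\tilde\epsilon,\tilde u)$ in place of $(\hat\epsilon,\hat u)$. By independence,
$$\mathbb E(Z_1+Z_2-Z_3)=1+\sum_ir_i^2(K\delta)_i^2+\sum_j\delta_j^2(K^\top r)_j^2-\sum_{i,j}K_{ij}^2r_i^2\delta_j^2 .$$
Each of the last three sums is bounded by a constant times each of $\|r\|^2$, $\|\delta\|^2$ and $\|K\|^2\|r\|^2\|\delta\|^2$. Each is therefore $O(\zeta^2)$.

Given $A$, the variance of $Z_1$ is $O(\sum_iz_i^4)$, whose expectation tends to zero. Its conditional mean is $\|\operatorname{diag}(\sigma_i^2+r_i^2)^{1/2}K\tilde u\|^2$, whose variance tends to zero by Lemma 2. So $\operatorname{Var}Z_1\to0$. Exchanging the roles of $\tilde\epsilon$ and $\tilde u$ gives $\operatorname{Var}Z_2\to0$. By the Efron–Stein inequality,
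$$\operatorname{Var}Z_3=O\Big(\sum_i\|K_{i\cdot}\|^4+\sum_j\|K_{\cdot j}\|^4\Big)=O(\|K\|^2\|K\|_F^2)\to0 .$$
Hence $Z_1+Z_2-Z_3\xrightarrow{p}1$, and each of the three terms is $O_p(1)$.

We now pass to the estimated residuals at $\beta_0$. The identities $K\hat u=K\tilde u$ and $K^\top\hat\epsilon=K^\top\tilde\epsilon$ are exact. The projections $I-M_0$ and $I-M_V$ have trace at most $B$, so (9) gives
$$\|\hat\epsilon-\tilde\epsilon\|_\infty+\|\hat u-\tilde u\|_\infty=O_p(n^{-1/2}+J^{-1/2}).$$
By the triangle inequality, the square root of each sum changes by $o_p(1)$. Thus $v^\top\hat\Omega(\beta_0)v\xrightarrow{p}1$, and polarization gives the matrix limit.

Finally, the matrix $E=\hat\Omega(\beta_0)^{1/2}\Omega^{-1/2}$ satisfies $E^\top E\xrightarrow{p}I$, and it has positive eigenvalues with probability tending to one. The only orthogonal matrix with nonnegative real eigenvalues is $I$, so $E\xrightarrow{p}I$ by compactness. Slutsky's theorem proves (a).

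**Part (b).** By Theorem 1, $\kappa$ and $\kappa'$ are $O(\rho)$, so (a) applies, and $\Delta=\hat\beta-\beta_0=O_p(\rho)$. By (R1) and (9), replacing $\beta_0$ with $\hat\beta$ changes $\hat\epsilon$ by $O_p(\rho)$ in supremum norm. This handles the first and third sums of (4).

For the second sum, we need $\|K^\top W(\Delta)A\|\xrightarrow{p}0$. In general this norm is at most $\|K\|B\sqrt n\|\Delta\|=O_p(\rho^2\sqrt n)$, which suffices if $\rho=o(n^{-1/4})$. If $d=1$, it equals
$$|v\Delta|\,\|G^\top PGA\|\le|v\Delta|\sqrt{\kappa\mathcal IQ}=|vU(\beta_0)|\sqrt{\kappa\mathcal I/Q}=O_p(\sqrt\kappa),$$
because $Q\ge\eta\mathcal I/2$ with probability tending to one. ∎

**Necessity of the first part of (R3).** Keep the other assumptions of (a). Suppose that along a subsequence, $|(K^\top r)_j|$ is bounded away from zero for some $j$ and some $v$ with $v^\top\Omega v=1$. Then $v^\top U(\beta_0)$ is the sum of $u_j(K^\top r)_j$, a term $u_j(K^\top\epsilon)_j=O_p(\|K\|)$, and a tight term independent of $u_j$.

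Every subsequential limit is therefore a convolution with a nondegenerate two-point law. Cramér's decomposition theorem states that every convolution factor of a normal law is normal. So no such limit is normal.

### A.6 Proof of Theorem 4

Let $\Delta=\hat\beta-\beta_0$. By the definitions of $h$ and $\hat\pi$,
$$h(\beta_0+2\Delta)\le(\beta_0+2\Delta)^\top m(\hat\pi)=2h(\beta_0+\Delta)-\beta_0^\top m(\hat\pi).$$
Concavity of $h$ gives $2h(\beta_0+\Delta)\le3h(\beta_0)-h(\beta_0-2\Delta)$. Together these yield $\operatorname{Reg}(\hat\pi;\beta_0)\le\omega(\beta_0,2\|\Delta\|_{\mathcal I})$, and (1) gives the upper bound.

For the lower bound, let $v$ attain $\omega(\beta^\circ,c)$. Every $\pi\in\Pi$ satisfies
$$\operatorname{Reg}(\pi;\beta^\circ+v)+\operatorname{Reg}(\pi;\beta^\circ-v)\ge\omega(\beta^\circ,c).$$
So at least one of the two regrets is at least $\omega(\beta^\circ,c)/2$. The mixtures of Theorem 1(b) give the claim.

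Finally, $h(\beta\pm v)\ge h(\beta)+h(\pm v)$, so $\omega(\beta,t)\le\omega(0,t)=t\mathcal D$. ∎

### A.7 Proof of Lemma 1

Given the data, the probability that a cell boundary separates $\hat\gamma$ from $\gamma^*$ is at most $\min(1,J^{1/3}\|\hat\gamma-\gamma^*\|_1)$. This tends to zero in probability, and hence in mean.

The first-order Taylor approximation of $e(\gamma^*)$ about $\gamma^\circ$ lies in $\mathcal V(\gamma^\circ)$. Its error is $O(J^{-2/3})$ in each coordinate, and so $O(J^{-1/6})$ in Euclidean norm. ∎

### A.8 Additional Helper Results

**Lemma 2 (Quadratic Forms).** *Let $y$ have independent coordinates, mean $\bar y$, and uniformly bounded fourth central moments. For any matrix $F$,*
$$\operatorname{Var}\|Fy\|^2\lesssim\|F\|^2(\|F\|_F^2+\|F\bar y\|^2),\qquad \mathbb E\sum_i(Fy)_i^4\lesssim\|F\|^2\|F\|_F^2+\|F\bar y\|_\infty^2\|F\bar y\|^2 .$$
*For the treatment vector, $\operatorname{Var}\|FA\|^2\le2\|F\|^2\,\mathbb E\|FA\|^2$.*

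*Proof.* Put $\Gamma=F^\top F$ and $y'=y-\bar y$. Then $\|Fy\|^2=\|F\bar y\|^2+2\bar y^\top\Gamma y'+y'^\top\Gamma y'$. The last two terms have variances
$$4\sum_j(\Gamma\bar y)_j^2\operatorname{Var}y_j\qquad\text{and}\qquad\sum_j\Gamma_{jj}^2\operatorname{Var}(y_j'^2)+2\sum_{j\ne k}\Gamma_{jk}^2\operatorname{Var}y_j\operatorname{Var}y_k .$$
The first bound follows from $\Gamma^2\preceq\|F\|^2\Gamma$.

For $y=A$, we have $\nu_j\le1/4$ and $\operatorname{Var}(u_j^2)\le\nu_j$. The two variances are then at most $\|F\|^2\|Fe\|^2$ and $\|F\|^2\sum_j\nu_j\Gamma_{jj}$. These bounds sum to $\|F\|^2\mathbb E\|FA\|^2$, which proves the last claim.

For the fourth moments, sum $\mathbb E(Fy)_i^4\lesssim(F\bar y)_i^4+\|F_{i\cdot}\|^4$ over $i$, and use $\|F_{i\cdot}\|\le\|F\|$. ∎

**Lemma 3 (Gaussian Tilting).** *Let $e^0\in(0,1)^J$, let $F$ have $J$ rows, and define*
$$\psi_j(x)=\log\{1-e_j^0+e_j^0\exp(x)\}-e_j^0x .$$
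*These functions satisfy $\psi_j'(0)=0$, $\psi_j''(0)=e_j^0(1-e_j^0)$, $0\le\psi_j''\le1/4$ and $|\psi_j'''|\le1/4$. Draw $w$ from the density proportional to*
$$\exp\Big\{-\|w\|^2/2+\sum_j\psi_j\big((Fw)_j\big)\Big\}.$$
*Given $w$, set $e_j=e_j^0+\psi_j'((Fw)_j)$ and draw independent $A_j\sim\operatorname{Bernoulli}(e_j)$. Then $g=w-F^\top(A-e^0)$ is standard normal and independent of $A$.*

*Proof.* The function $\psi_j$ is the cumulant generating function of a centered Bernoulli$(e_j^0)$ variable, which gives the stated properties. It grows at most linearly, so the density is integrable.

Let $p^0$ be the product Bernoulli$(e^0)$ law. Given $w$, the mass function of $A$ is
$$p^0(A)\exp\Big\{w^\top F^\top(A-e^0)-\sum_j\psi_j\big((Fw)_j\big)\Big\}.$$
The joint density is therefore proportional to $p^0(A)\exp\{-\|w\|^2/2+w^\top F^\top(A-e^0)\}$. Completing the square shows that $w\mid A\sim N\{F^\top(A-e^0),I\}$. ∎
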